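# A short proof of strong convergence for an inertial viscosity subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nwawuru, Echezona and Okeke proposed a self-adaptive inertial method for finding a fixed point of a demicontractive mapping $T$ that also solves a monotone, Lipschitz continuous variational inequality in a real Hilbert space. We give a short, self-contained proof of their strong convergence theorem. As in their work, a common solution is assumed to exist and $I-T$ is demiclosed at zero. The printed parameter conditions are inconsistent, so we prove the intended, corrected statement, with weaker conditions on the anchoring and inertial terms. Examples show that the corrections are needed. The proof shows that each late step either ends near the limit point or reduces the distance to it by a fixed multiple of the viscosity parameter. It needs no preliminary boundedness argument, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences.

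**Keywords** Subgradient extragradient method · Variational inequality · Demicontractive mapping · Viscosity iteration · Strong convergence

**Mathematics Subject Classification** 47H09 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. We consider the problem

$$\text{find } x\in C \text{ such that } Tx=x \text{ and } \langle Ax,v-x\rangle\ge0\quad\forall v\in C. \tag{1.1}$$

Its solution set is $\Gamma:=VI(C,A)\cap F(T)$, where $VI(C,A)$ is the solution set of the variational inequality and $F(T)$ is the fixed point set of $T$.

For monotone and Lipschitz continuous $A$, the extragradient method of Korpelevich [7] projects twice onto $C$ in each step. Censor, Gibali and Reich [4] replaced the second projection by a projection onto a half-space:

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{v\in H:\langle x_n-\lambda Ax_n-y_n,v-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\end{cases} \tag{1.2}$$

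For small $\lambda>0$, this scheme converges weakly to a point of $VI(C,A)$ if one exists. Kraikaew and Saejung [8] obtained strong convergence by adding a Halpern step. Thong and Hieu [18] treated (1.1) for demicontractive $T$, using a self-adaptive stepsize and the viscosity step of Moudafi [11]. Nwawuru, Echezona and Okeke [13] added an inertial term and an anchoring term. Their main result, [13, Theorem 4.5], is the subject of this paper.

The proof in [13] first establishes boundedness, a recursion for the squared error, and residual estimates. It then splits into two cases by means of Maingé's lemma [9], and uses a sequence lemma of Xu's type [19].

The most economical direct argument we know for theorems of this kind is the one used by Tan, Liu and Qin [17, Theorem 3.1] for a closely related hybrid steepest descent scheme. It keeps the three preparatory steps and delegates the two cases to a lemma of Saejung and Yotkaew [15]. One can also appeal to general theorems on strongly quasi-nonexpansive sequences [2, 14], as Aoyama [1] does for a Halpern scheme. The convergence argument then lies inside the quoted theorem.

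**Remark 1.1** The printed form of [13, Theorem 4.5] is vacuous. It requires $0<a<\alpha_n<\tau_n^2(1-\rho)$ for a fixed $a$, together with $\tau_n\to0$. If the lower bound is simply deleted, other misprints make the statement false. Remark 3.4 lists the corrections, all of which are indicated by the proof in [13]. Section 5 shows why they are needed.

The contributions of this paper are as follows.

(a) Under Assumptions 3.1 and 3.2, we prove strong convergence to the point $p=P_\Gamma f(p)$, where $f$ is the viscosity contraction. This contains the corrected theorem of [13]. The anchoring and inertial terms need only be $o(\tau_n)$, where $\tau_n$ is the viscosity parameter.

(b) The three preparatory steps are replaced by one inequality, (4.6). It is used only at steps that would violate the estimate
$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ \|x_n-p\|-c\tau_n\}.$$
Convergence follows by iterating this estimate, so none of the sequence lemmas of [9, 15, 19] is required.

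(c) We quote only textbook facts: the characterization of projections, Banach's contraction principle, and basic properties of weak convergence.

Several ingredients are known. Lemmas 2.2 and 4.1 collect standard facts, and we prove them for completeness. The idea of examining the steps at which the error fails to decrease comes from [9, 15]. The alternative "either close to the target, or closer by a multiple of the step" is classical for subgradient methods [16]. See also [6, 20] for earlier strong convergence arguments for quasi-nonexpansive mappings, and Barros et al. [3, Lemma 3.1] for a recent descent lemma applied to Halpern's iteration in $\mathbb R^n$. Our contribution is the argument built on (4.6), which gives boundedness, vanishing residuals and the final contradiction together.

Section 2 contains the preliminaries and Section 3 states the algorithm. The proof is in Section 4. Section 5 gives the examples, and Section 6 concludes.

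## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\,v-P_Kx\rangle\le0\qquad\forall x\in H,\ v\in K. \tag{2.1}$$

**Definition 2.1** Let $A,T:H\to H$.

1. $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$.
2. $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.
3. $T$ is *$\sigma$-demicontractive*, with $\sigma\in[0,1)$, if $F(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\sigma\|x-Tx\|^2$ for all $x\in H$ and $p\in F(T)$.

Expanding the square shows that the last inequality is equivalent to

$$2\langle x-Tx,x-p\rangle\ge(1-\sigma)\|x-Tx\|^2. \tag{2.2}$$

The identity in the next lemma is due to Minty [10].

**Lemma 2.2** *If $A$ is monotone and continuous and $T$ is $\sigma$-demicontractive, then*

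$$VI(C,A)=\{x\in C:\langle Av,v-x\rangle\ge0\ \ \forall v\in C\}, \tag{2.3}$$

*and $\Gamma$ is closed and convex.*

*Proof* Monotonicity gives the inclusion $\subset$. Conversely, let $x$ belong to the right side and let $y\in C$. Take $v=x+t(y-x)$, divide by $t$ and let $t\downarrow0$. This gives $\langle Ax,y-x\rangle\ge0$.

Next, $F(T)$ is exactly the set of $p$ satisfying (2.2) for all $x$, as the choice $x=p$ shows. Thus $\Gamma$ is cut out of $C$ by continuous affine inequalities, and so it is closed and convex. □

## 3 The algorithm

**Assumption 3.1**

1. $C$ is a nonempty closed convex subset of the real Hilbert space $H$.
2. $A:H\to H$ is monotone and $L$-Lipschitz continuous, with $L>0$.
3. $T:H\to H$ is $\sigma$-demicontractive, and $I-T$ is demiclosed at zero.
4. $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.
5. $\Gamma\ne\emptyset$.

**Assumption 3.2** The parameters of Algorithm 3.3 satisfy the following conditions.

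(a) $\tau_n>0$, $\tau_n\to0$ and $\sum_n\tau_n=\infty$.

(b) $\alpha_n,\theta_n\ge0$, $\alpha_n=o(\tau_n)$ and $\theta_n\|x_n-x_{n-1}\|=o(\tau_n)$.

(c) $0<\liminf\beta_n\le\limsup\beta_n<1-\sigma$.

(d) $\mu\lambda^{k-1}<1$, where $\lambda:=\lim\lambda_n$.

**Algorithm 3.3** Fix $k\in\{1,2\}$, $\mu>0$, $\lambda_1>0$ and $x_0,x_1\in H$. For $n\ge1$, compute

$$\begin{cases}
w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nAw_n),\\
T_n=\{v\in H:\langle w_n-\lambda_nAw_n-y_n,v-y_n\rangle\le0\},\\
z_n=P_{T_n}(w_n-\lambda_nAy_n),\\
q_n=(1-\beta_n)z_n+\beta_nTz_n,\\
x_{n+1}=\tau_nf(w_n)+(1-\tau_n)q_n,
\end{cases} \tag{3.1}$$

and set

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n\|^k}{\|Aw_n-Ay_n\|^k},\ \lambda_n\right\}&\text{if }Aw_n\ne Ay_n,\\[2mm] \lambda_n&\text{otherwise.}\end{cases} \tag{3.2}$$

The stepsizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L^k\}$, so $\lambda$ exists and is positive. Condition (d) reads $\mu<1$ when $k=1$. When $k=2$, it holds whenever $\mu\lambda_1<1$. Neither choice requires knowledge of $L$.

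**Remark 3.4** We compare this formulation with the printed one. Numbered references in this remark are to [13].

(i) We delete the impossible lower bound on $\alpha_n$. The remaining requirements there, $\alpha_n<\tau_n^2(1-\rho)$ and $\theta_n\|x_n-x_{n-1}\|=o(\tau_n^2)$, imply our condition (b). The extra upper bounds imposed there on $\theta_n$ and $\tau_n$ are not needed.

(ii) The stepsize rule is printed with $k=2$ and any $\mu>0$. The proof uses $k=1$ in its estimate (4.3) and $\mu<1$ in its estimate (4.4). We cover both rules. Our condition (d) also holds for the parameters $k=2$, $\mu=1/2$, $\lambda_1=1$ of the experiment in [13].

(iii) The algorithm is printed with the two weights in $q_n$ interchanged. We use the order found in the proof, in its estimate (4.6). Replacing $\beta_n$ by $1-\beta_n$ shows that our theorem also covers the printed order when $\sigma<\liminf\beta_n\le\limsup\beta_n<1$.

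(iv) In the printed condition $\beta_n\in(a,b)\subset(0,(1-\lambda)(1-\tau_n))$ with $a>0$, the letter $\lambda$ must be read as $\sigma$, as that same estimate requires. The condition then implies our condition (c).

(v) We let the iteration run indefinitely. The printed test $w_n=y_n=x_n$ does not involve $T$, so it cannot certify a solution of (1.1).

## 4 Convergence analysis

Assumptions 3.1 and 3.2 are in force throughout this section. We first record the properties of the passage from $w_n$ to $q_n$. Estimate (4.1) below is the usual extragradient inequality [4], with the comparison point left free as in [12]. The computation for $T$ is the usual one for demicontractive mappings [5].

**Lemma 4.1** *Let $p\in\Gamma$.*

(i) *$\|q_n-p\|\le\|w_n-p\|$ for all large $n$.*

(ii) *Suppose that, along a subsequence, $w_n\rightharpoonup\bar w$ and $\|w_n-p\|-\|q_n-p\|\to0$. Then $q_n-w_n\to0$ along that subsequence, and $\bar w\in\Gamma$.*

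*Proof* By (3.2), we have $\lambda_n\|Aw_n-Ay_n\|\le\kappa_n\|w_n-y_n\|$, where

$$\kappa_n:=\lambda_n(\mu/\lambda_{n+1})^{1/k}\to(\mu\lambda^{k-1})^{1/k}<1.$$

Choose $\delta>0$ such that $1-\kappa_n\ge\delta$ and $\beta_n(1-\sigma-\beta_n)\ge\delta$ for all large $n$. We consider only such $n$.

Let $v\in C$. By (2.1), $v\in T_n$. Since $z_n$ is a projection onto $T_n$ and lies in $T_n$,

$$\langle w_n-\lambda_nAy_n-z_n,v-z_n\rangle\le0,\qquad\langle w_n-\lambda_nAw_n-y_n,z_n-y_n\rangle\le0.$$

Add these inequalities and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to get

$$\begin{aligned}&\|z_n-v\|^2-\|w_n-v\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2\\&\qquad\le2\lambda_n\langle Ay_n,v-y_n\rangle+2\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle.\end{aligned}$$

By monotonicity, the first term on the right is at most $2\lambda_n\langle Av,v-y_n\rangle$. The second is at most $\kappa_n(\|w_n-y_n\|^2+\|y_n-z_n\|^2)$. Hence

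$$\|z_n-v\|^2+\delta\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big)\le\|w_n-v\|^2+2\lambda_n\langle Av,v-y_n\rangle. \tag{4.1}$$

For $v=p$, the last term is nonpositive. Also, expanding $q_n-p=(z_n-p)-\beta_n(z_n-Tz_n)$ and using (2.2) gives

$$\|q_n-p\|^2\le\|z_n-p\|^2-\beta_n(1-\sigma-\beta_n)\|z_n-Tz_n\|^2.$$

Therefore

$$\delta\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-Tz_n\|^2\big)\le\|w_n-p\|^2-\|q_n-p\|^2, \tag{4.2}$$

which proves (i).

Along the subsequence in (ii), $w_n$ is bounded, so the right side of (4.2) tends to zero. Thus $w_n-y_n$, $y_n-z_n$ and $z_n-Tz_n$ tend to zero, and so does $q_n-w_n$. In particular, $y_n\rightharpoonup\bar w$ and $z_n\rightharpoonup\bar w$. Since $C$ is weakly closed and $I-T$ is demiclosed at zero, $\bar w\in C\cap F(T)$.

Finally, for each $v\in C$ we have $\|w_n-v\|^2-\|z_n-v\|^2\to0$. Passing to the limit in (4.1) gives $0\le2\lambda\langle Av,v-\bar w\rangle$. By (2.3), $\bar w\in VI(C,A)$. □

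**Theorem 4.2** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to the unique point $p\in\Gamma$ with $p=P_\Gamma f(p)$.*

*Proof* By Lemma 2.2, $P_\Gamma f$ is a well-defined contraction, so it has a unique fixed point $p$. Put

$$u=f(p)-p,\qquad d_n=\|x_n-p\|,\qquad s_n=\|w_n-p\|,\qquad r_n=\|q_n-p\|.$$

By (2.1),

$$\langle u,v-p\rangle\le0\qquad\forall v\in\Gamma. \tag{4.3}$$

We consider only $n$ so large that $\alpha_n,\tau_n<1$ and $r_n\le s_n$. The definition of $w_n$ gives

$$s_n\le d_n+\alpha_nd_0+\theta_n\|x_n-x_{n-1}\|=d_n+o(\tau_n). \tag{4.4}$$

Fix $\varepsilon>0$ and $0<c<(1-\rho)\varepsilon$. We claim that

$$d_{n+1}\le\max\{\varepsilon,\ d_n-c\tau_n\}\qquad\text{for all large }n. \tag{4.5}$$

Suppose instead that $d_{n+1}>\varepsilon$ and $d_{n+1}>d_n-c\tau_n$ for all $n$ in an infinite set $J$. For $n\in J$, take the inner product of

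$$x_{n+1}-p=\tau_nu+\tau_n\big(f(w_n)-f(p)\big)+(1-\tau_n)(q_n-p)$$

with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$. Together with (4.4), this gives

$$s_n-c\tau_n-o(\tau_n)\le d_{n+1}\le\tau_n\langle u,e_n\rangle+\tau_n\rho s_n+(1-\tau_n)r_n.$$

Rearranging and dividing by $\tau_n$, we obtain

$$\boxed{\ (1-\rho)s_n+\frac{1-\tau_n}{\tau_n}\,(s_n-r_n)\le\langle u,e_n\rangle+c+o(1),\qquad n\in J.\ } \tag{4.6}$$

Both terms on the left are nonnegative, and the right side is bounded. Hence, along $J$, the points $w_n$ are bounded and $s_n-r_n\to0$. Passing to an infinite subset of $J$, we may assume that $w_n\rightharpoonup\bar w$. Lemma 4.1(ii) then gives $\bar w\in\Gamma$ and $q_n-w_n\to0$. Since $f(w_n)$ and $q_n$ are bounded along $J$,

$$x_{n+1}-w_n=\tau_n\big(f(w_n)-q_n\big)+(q_n-w_n)\to0.$$

It follows from this and (4.3) that $\langle u,x_{n+1}-p\rangle\to\langle u,\bar w-p\rangle\le0$. Because $d_{n+1}>\varepsilon$ on $J$, we conclude that

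$$\limsup_{n\in J}\,\langle u,e_n\rangle\le0\qquad\text{and}\qquad\liminf_{n\in J}s_n\ge\varepsilon.$$

Now (4.6) yields $(1-\rho)\varepsilon\le c$, contrary to the choice of $c$. This proves (4.5).

Iterating (4.5) from a large index $m$ gives

$$d_{n+1}\le\max\Big\{\varepsilon,\ d_m-c\sum_{j=m}^n\tau_j\Big\},\qquad n\ge m.$$

Since $\sum\tau_j=\infty$, we have $d_n\le\varepsilon$ for all large $n$. As $\varepsilon>0$ was arbitrary, $x_n\to p$. □

## 5 Illustrations

The following exact computations show that the corrections in Remark 3.4(ii)–(iv) cannot be omitted. In both examples,

$$H=C=\mathbb R,\quad f=0,\quad\rho=\tfrac12,\quad x_0=0,\quad x_1=1,\quad\theta_n=0,\quad\tau_n=\frac1{n+9},\quad\alpha_n=\frac{\tau_n^2}4.$$

Assumption 3.1 holds with $\Gamma=\{0\}$. The conditions of [13] on $\alpha_n$, $\theta_n$ and $\tau_n$ also hold, apart from the impossible lower bound. Moreover, $T_n=\mathbb R$.

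If $q_n=Mw_n$ for a constant $M$, then $x_{n+1}=M(1-\tau_n)(1-\alpha_n)x_n$. Hence $|x_n|\to\infty$ whenever $|M|>1$.

**Example 5.1 (The stepsize)** Let $T=I$, $\sigma=0$, $\beta_n=1/4$ and $Ax=Lx$. For $t>1$, put $\lambda_1=t/L$ and $\mu=tL^{k-1}$. Then $\lambda_n=t/L$ for all $n$, and $\mu\lambda^{k-1}=t^k$. The iterates diverge, because $M=1-t+t^2>1$.

Thus the constant $1$ in Assumption 3.2(d) cannot be increased for either rule. The choice $k=2$, $t=2$, $L=1/4$ gives $\mu=1/2$, so the printed rule can fail even when $\mu<1$.

**Example 5.2 (The weights)** Let $A=0$, $\mu=1/2$, $\lambda_1=1/10$ and $Tx=-3x$. Then $T$ is $\tfrac12$-demicontractive, $\lambda_n=1/10$ and $z_n=w_n$.

First take the printed formula $q_n=\beta_nz_n+(1-\beta_n)Tz_n$ with $\beta_n=1/8$. The condition on $\beta_n$ in [13] holds whether $\lambda$ means $\sigma$ or $\lim\lambda_n$. The iterates diverge, because $M=-5/2$.

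Next take the formula in (3.1) with $\beta_n=3/4$. That condition holds if $\lambda$ is read as $\lim\lambda_n$. The iterates again diverge, because $M=-2$.

## 6 Conclusion

We have proved the corrected strong convergence theorem of Nwawuru, Echezona and Okeke under Assumptions 3.1 and 3.2. After the standard one-step estimates, the argument consists of inequality (4.6) and one weakly convergent subsequence. The operators $A$ and $T$ enter it only through Lemma 4.1 and the fact that $\Gamma$ is nonempty, closed and convex. The same proof therefore applies to any other rule for computing $q_n$ from $w_n$ that has these properties.

## References

1. Aoyama, K.: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017)
2. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, Art. 17 (2014)
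3. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
5. Hicks, T.L., Kubicek, J.D.: On the Mann iteration process in a Hilbert space. J. Math. Anal. Appl. **59**, 498–504 (1977)
6. Hirstoaga, S.A.: Iterative selection methods for common fixed point problems. J. Math. Anal. Appl. **324**, 1020–1035 (2006)
7. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
8. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
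9. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
11. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
12. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
13. Nwawuru, F.O., Echezona, G.N., Okeke, C.C.: Finding a common solution of variational inequality and fixed point problems using subgradient extragradient techniques. Rend. Circ. Mat. Palermo (2) **73**, 1255–1275 (2024)
14. Saejung, S., Wongchan, K.: Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces. Abstr. Appl. Anal. **2013**, Art. 174302 (2013)
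15. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
16. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
17. Tan, B., Liu, L., Qin, X.: Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems. arXiv:2007.02746 (2020)
18. Thong, D.V., Hieu, D.V.: Some extragradient-viscosity algorithms for solving variational inequality problems and fixed point problems. Numer. Algorithms **82**, 761–789 (2019)
19. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. (2) **66**, 240–256 (2002)
20. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
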